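# Safety and Convergence of a CBF-Based Reference Governor: A Short Limit-Set Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter gives a short proof of the safety and convergence theorem of Nakano, Garone, and Notomista for their reference governor based on Control Barrier Functions (CBFs). For radially unbounded Lyapunov and potential functions, and a $C^1$ barrier whose reference gradient is nonzero on the boundary of the safe set, the theorem states that safe trajectories remain safe and approach the set of stationary points. The original proof assumes two quantitative bounds on the plant's Lyapunov function and combines them in a composite Lyapunov function. We observe instead that the reference is at rest on every limit set, so the coupling between plant and governor never has to be estimated. In place of the two bounds, the argument needs only that the Lyapunov function strictly decrease along safe nonequilibrium motions with constant reference.

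## I. INTRODUCTION

Control Barrier Functions (CBFs) keep a system in a safe set by imposing an inequality on its input [2]. The Explicit Reference Governor (ERG) acts instead on the reference of a prestabilized plant, moving it only as a Dynamic Safety Margin (DSM) permits [3]. Freire and Nicotra [4] connected the two methods. They showed that DSMs are CBFs for the system formed by the state and the reference, because holding the reference fixed is always feasible.

Nakano, Garone, and Notomista [1] merged the margins into one softmin barrier and obtained a governor in closed form. Their main result [1, Theorem 1] establishes safety and convergence to stationary points. Its proof treats plant and governor as an interconnection: it estimates the coupling term and weights a composite Lyapunov function to dominate it. We know of no other proof of this theorem. A related multi-agent governor has since been analyzed by a small-gain argument [5].

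In this letter, we show that no coupling estimate is needed. The reference potential is nonincreasing by itself, and safety bounds the state. On the limit set the reference is therefore at rest, and the extreme values of the plant's Lyapunov function force the plant to be at rest too. We keep the smoothness, radial unboundedness, and boundary regularity assumptions of [1]. Its two quantitative bounds are replaced by a strict decrease condition that follows from the first bound alone.

The tools are classical. The limit-set reasoning goes back to LaSalle [6], and auxiliary functions are used to locate limit sets in [7], [8]. Deducing convergence from boundedness is familiar from cascades [9]. The closest precedent we know is the work of İşleyen, van de Wouw, and Arslan [10], who combine LaSalle's principle with stability at a fixed reference for a different governor. Our contribution is a complete proof of this kind for the governor of [1].

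Section II describes the plant, and Section III recalls the barrier and one fact about limit sets. Section IV proves the theorem and compares the two proofs. Section V treats the manipulator of [1], and Section VI concludes.

## II. PROBLEM FORMULATION

We work in the setting of [1]. A plant $\dot x=f(x,u)$ under the controller $u=\kappa(x,g)$ has the dynamics

$$\dot x=F(x,g):=f(x,\kappa(x,g)), \tag{1}$$

with state $x\in\mathbb R^n$ and applied reference $g\in\mathbb R^\ell$. The map $F$ is $C^1$. Each constant $g$ has an associated equilibrium $x_g$, and $g\mapsto x_g$ is $C^1$. The constraints are $h_i(x,g)\ge0$, $i\in\mathcal I=\{1,\dots,n_c\}$, where each $h_i$ is $C^1$.

The target $r$ is encoded by a $C^1$ potential $U$ with $U(r)=0$ and $U(g)>0$ for $g\ne r$. In [1], $U(g)$ is written $V_g(g,r)$. The governor chooses $\dot g$ to decrease $U$ while respecting the constraints.

## III. PRELIMINARIES

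### A. Dynamic Safety Margins and Softmin Aggregation

Let $V(x,g)$ be the reference-dependent Lyapunov function of the plant. It is $C^1$, vanishes at $x=x_g$, and is positive for $x\neq x_g$ near $x_g$. Write

$$\operatorname{softmin}_\beta\{s_k\}=-\tfrac1\beta\log\sum\nolimits_k e^{-\beta s_k},\qquad \beta>0.$$

The DSM of constraint $i$ in [1] is a softmin of terms of the form "threshold depending on $g$, minus $V$". The common term $-V$ passes outside the softmin, so

$$\Delta_i(x,g)=\gamma_i(g)-V(x,g).$$

As is implicit in [1], the functions $\gamma_i$ are taken to be $C^1$. Their formulas play no role here. With $\mathcal J\subseteq\mathcal I$ indexing the constraints that restrict the steady state, the barrier and the safe set are

$$H(x,g)=\operatorname{softmin}_{\beta_H}\big(\{\Delta_i(x,g)\}_{i\in\mathcal I}\cup\{h_j(x_g,g)\}_{j\in\mathcal J}\big),\qquad \mathcal C=\{H\ge0\}. \tag{2}$$

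The softmin is strictly increasing in each argument and exceeds none of them. Hence, *for fixed $g$, $H$ is a strictly decreasing function of $V$*, and $H\le\gamma_1(g)-V$.

### B. Limit Sets

A set is *invariant* if each of its points lies on a solution that stays in the set for all $t\in\mathbb R$. When solutions are unique, this is the usual notion. Besides existence and continuation of solutions, we use one textbook fact, which also underlies LaSalle's principle.

**Fact 1** ([11, Ch. VII, §1]). *Consider a continuous vector field on an open subset of Euclidean space, and a solution that stays in a compact subset of that set for $t\ge0$. The set $\Omega$ of its limit points as $t\to\infty$ is nonempty, compact, and invariant, and the distance from the solution to $\Omega$ tends to zero.*

## IV. REFERENCE GOVERNOR ANALYSIS

### A. The Reference Update

Let $\alpha$ be an extended class-$\mathcal K$ function (extended oddly if given only on $[0,\infty)$), and set

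$$a=-\nabla_gH,\qquad b=\nabla_xH^{\mathrm T}F+\alpha(H).$$

For $\dot g=\rho$, the CBF condition $\dot H\ge-\alpha(H)$ reads $a^{\mathrm T}\rho\le b$. The governor of [1] is

$$\dot g=\rho^\star:=-\nabla U-\frac{\max\{0,-a^{\mathrm T}\nabla U-b\}}{\|a\|^2}\,a, \tag{3}$$

where the last term is omitted if $a=0$. This is the solution of

$$\min_\rho\ \|\rho+\nabla U\|^2\quad\text{s.t.}\quad a^{\mathrm T}\rho\le b \tag{4}$$

whenever (4) is feasible, in particular on the open set $\mathcal O=\{a\ne0\}\cup\{b>0\}$. The law (3) is continuous on $\mathcal O$, because its last term vanishes near any point with $a=0$ and $b>0$.

### B. Safety and Convergence Analysis

The theorem in [1] assumes that, for some constants $c_x,L_{xg}>0$,

$$\nabla_xV^{\mathrm T}F\le-c_x\|x-x_g\|^2,\qquad \|\nabla_gV\|\le L_{xg}\|x-x_g\|. \tag{5}$$

We use only the following condition.

**(D)** *Let $(x,g)\in\mathcal C$ with $x\ne x_g$, and let $\xi$ solve (1) with $g$ held constant and $\xi(0)=x$. Then $V(\xi(t),g)$ is strictly decreasing on an open interval containing $t=0$.*

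The first bound in (5) implies (D), since it makes the continuous derivative of $V(\xi(t),g)$ negative at $t=0$. Theorem 1 below therefore contains [1, Theorem 1].

**Proposition 1** (Comparison with the constant reference). *Under (D), at every point of $\mathcal C$,*

$$b\ge\alpha(H)\ge0,\qquad \nabla U^{\mathrm T}\rho^\star\le-\tfrac12\|\rho^\star\|^2. \tag{6}$$

*Proof.* With $g$ held constant, $V$ does not increase, so $H$ does not decrease. Thus $\nabla_xH^{\mathrm T}F\ge0$, which is the first claim. It follows that $\rho=0$ is feasible in (4), so $\|\rho^\star+\nabla U\|^2\le\|\nabla U\|^2$. Expanding the square gives the second claim. ∎

**Theorem 1** (Safety and convergence to stationary points). *In the setting above, assume that $U$ and each $V(\cdot,g)$ are radially unbounded, that $\nabla_gH\ne0$ on $\partial\mathcal C=\{H=0\}$, and that (D) holds. Then every maximal solution of (1), (3) starting in $\mathcal C$ is defined for all $t\ge0$, satisfies $H(x(t),g(t))\ge0$, and converges to the largest invariant subset of*

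$$\mathcal Z=\{(x,g)\in\mathcal C\mid x=x_g,\ \rho^\star(x,g)=0\}.$$

*Proof. Safety.* We have $b>0$ where $H>0$ by (6), and $a\ne0$ where $H=0$. Hence $\mathcal C\subset\mathcal O$. Suppose that $H<0$ at some time, and let $t_0$ be the last earlier time with $H=0$. Just after $t_0$, the solution lies in $\mathcal O$ with $H<0$, so $\dot H\ge-\alpha(H)>0$. Then $H$ increases from zero, a contradiction.

*Boundedness.* By (6), $U(g(t))$ is nonincreasing, so $g(t)$ is bounded. Safety gives $V\le\gamma_1(g)$, so $x(t)$ is bounded by radial unboundedness (see Remark 1). The solution thus stays in a compact subset of $\mathcal C$ and exists for all $t\ge0$. Let $\Omega\subset\mathcal C$ be its limit set, as in Fact 1.

*Convergence.* Since $U(g(t))$ converges, $U$ is constant on $\Omega$. By invariance and (6), $\rho^\star=0$ on $\Omega$. Solutions in $\Omega$ therefore have constant $g$. By (D), a point of $\Omega$ with $x\neq x_g$ has both larger and smaller values of $V$ on its orbit in $\Omega$. So $V|_\Omega$ can attain its maximum and minimum only where $x=x_g$, and there $V=0$. Consequently $V\equiv0$ on $\Omega$, every point of $\Omega$ is a maximizer, and $x=x_g$ throughout $\Omega$. Thus the solution converges to an invariant subset of $\mathcal Z$. ∎

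**Remark 1** (On the hypotheses). Two topological points are used without comment in [1]. Neither requires an extra assumption.

(i) *Points of $\mathcal C$ with bounded $g$ have bounded $x$.* This is immediate if $V$ is radially unbounded uniformly for bounded $g$. It also holds under the pointwise assumption. Given $g_0$, choose an open ball $B\ni x_{g_0}$ with $H(\cdot,g_0)<0$ on $\partial B$. Both properties persist for $g$ near $g_0$. For such $g$, let $y$ minimize $V(\cdot,g)$, and hence maximize $H(\cdot,g)$, on $\mathbb R^n\setminus B$. If $H(y,g)\ge0$, then $y\notin\partial B$, so $y\ne x_g$ is a local minimizer of $V(\cdot,g)$, contrary to (D). Thus $H(\cdot,g)<0$ outside $B$. Finitely many such neighborhoods cover any compact set of references.

(ii) *The set $\{H=0\}$ is the topological boundary of $\mathcal C$.* It contains the boundary by continuity. Conversely, if $H(x,g)=0$, then $V(\cdot,g)$ takes larger values arbitrarily near $x$, by (D) if $x\ne x_g$ and by local positivity if $x=x_g$. At those points $H<0$.

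Comparing costs in (4) also recovers [1, Corollary 1].

**Corollary 1.** *In addition to the hypotheses of Theorem 1, suppose that $\mathcal V_H=\{g\mid H(x_g,g)\ge0\}$ is convex and contains $r$, and that $U$ is convex on $\mathcal V_H$. Then every solution starting in $\mathcal C$ converges to $(x_r,r)$.*

*Proof.* Let $(x_g,g)\in\mathcal Z$ and $d=r-g$. We claim that $sd$ is feasible in (4) for small $s>0$. If $H(x_g,g)>0$, this follows from $b>0$. If $H(x_g,g)=0$, convexity of $\mathcal V_H$ shows that $g\mapsto H(x_g,g)$ has a nonnegative derivative in the direction $d$. That derivative is $-a^{\mathrm T}d$, because $x_g$ is a local maximizer of $H(\cdot,g)$. Hence $s\,a^{\mathrm T}d\le0\le b$, as claimed.

Since $\rho^\star=0$ is optimal, $\|sd+\nabla U\|^2\ge\|\nabla U\|^2$. Expanding, dividing by $s$, and letting $s\downarrow0$ gives $\nabla U^{\mathrm T}d\ge0$. By convexity, $0=U(r)\ge U(g)$, so $g=r$. Theorem 1 now gives the result. ∎

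### B. Discussion and Comparison

*1) Comparison with the original proof:* Both proofs rest on the feasibility of $\rho=0$, an idea taken from [4] and [1, Proposition 1]. They differ in three places.

- Feasibility follows here from monotonicity of the softmin. Its weights and gradient are not computed.
- Descent of $U$ follows from comparing two costs, as is customary in predictive control [12]. The variational inequality used in [1, Lemma 1] gives the constant $1$ instead of $\frac12$ in (6), but the constant is immaterial.
- The main saving is in convergence. The proof in [1] bounds the coupling term $\nabla_gV^{\mathrm T}\rho^\star$, forms $W=V+cU$, chooses $c>L_{xg}^2/(4c_x)$ to make a quadratic form negative definite, and applies LaSalle's principle. Here the evolution of $V$ is examined only on $\Omega$, where the coupling term is zero. This removes [1, Lemma 2], the function $W$, the quadratic form, and all three constants.

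*2) Role of the quantitative bounds:* The second bound in (5) is never used, and the first is used only for its sign. When both hold, the method of [1] also yields an integral bound on $\|x-x_g\|^2$. That bound is not part of the theorem, and our argument does not provide it.

## V. MANIPULATOR EXAMPLE

The plant simulated in [1] is a planar manipulator under PD control,

$$M(q)\ddot q+C(q,\dot q)\dot q=-K_P(q-g)-K_D\dot q.$$

Here $x=(q,\dot q)$, the gains are symmetric positive definite, $M$ is uniformly positive definite, and $\dot M-2C$ is skew-symmetric. The function

$$V=\tfrac12\dot q^{\mathrm T}M(q)\dot q+\tfrac12(q-g)^{\mathrm T}K_P(q-g)$$

is radially unbounded in $x$ and satisfies $\dot V=-\dot q^{\mathrm T}K_D\dot q$ for constant $g$. The first bound in (5) fails wherever $\dot q=0$ and $q\ne g$, so [1, Theorem 1] does not cover this choice of $V$.

Condition (D) does hold. If the nonincreasing function $V$ is constant on a time interval, then $\dot q=\ddot q=0$ there. This forces $q=g$, so the solution is the equilibrium. Theorem 1 therefore applies for any radially unbounded potential and any barrier (2) with $\nabla_gH\ne0$ on $\{H=0\}$. We do not verify this last condition for the particular obstacle in [1].

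No choice of weight makes $W=V+cU$ nonincreasing on $\mathcal C$ in this example if $H(x_r,r)>0$. Near $(x_r,r)$ we have $\rho^\star=-\nabla U$, since $\nabla U(r)=0$ and $b>0$. Given $c>0$, take $g$ sufficiently close to $r$ with $\nabla U(g)\neq0$, and set $\dot q=0$ and $q=g+(c+1)K_P^{-1}\nabla U(g)$. Then

$$\dot W=(c+1)\|\nabla U\|^2-c\|\nabla U\|^2>0.$$

## VI. CONCLUSION

The safety and convergence theorem of [1] follows from one cost comparison and an inspection of the extreme values of $V$ on a limit set. With the other hypotheses unchanged, the quadratic decay and coupling bounds can be replaced by the strict decrease condition (D), which the energy of a PD-controlled manipulator satisfies.
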